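\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cO{\mathcal{O}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\T{\mathrm{T}}
\def\val{\mathrm{val}}
\def\bb{\mathbf{b}}
\def\bu{\mathbf{u}}
\def\bz{\mathbf{z}}
\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}
\def\bZ{\mathbf{Z}}
\def\bom{\boldsymbol{\omega}}
\def\bnu{\boldsymbol{\nu}}

\begin{document}

\title{A warm-started nonlinear conjugate gradient method with
$\cO(1/\epsilon)$ average-case complexity for nonconvex regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust regression with a nonconvex loss and Gaussian data is a common test
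problem on which nonlinear conjugate gradient outperforms the methods with the
best worst-case guarantees. Those guarantees have order $\epsilon^{-2}$,
$\epsilon^{-7/4}$ or $\epsilon^{-5/3}$, depending on smoothness, and make no use
of the randomness of the data.

We study these problems when the numbers of samples and variables grow
proportionally. We show that a restarted nonlinear conjugate gradient method,
preceded by a precomputed sequence of message-passing steps, finds an
$\epsilon$-stationary point in $\cO(1/\epsilon)$ passes over the data, with
probability tending to one. The objective value at this point is within
$\epsilon$ of the best that any first-order method can reach in a
dimension-independent number of passes. No benign landscape is assumed. The proof
shows that any first-order run, however long, can be compressed into $T$ passes
at a cost of $\cO(1/T)$ in the objective. We also prove that the order $1/T$ is
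optimal for the smoothed biweight loss.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider the regression problem
\begin{equation}
\label{eq:pb}
 \min_{x\in\R^n} f(x):=\frac1m\sum_{i=1}^m\phi(a_i^\T x-b_i),
\end{equation}
where $\phi$ is a smooth nonconvex loss, such as Tukey's biweight. For a
tolerance $\epsilon\in(0,1)$, we seek a point with a low objective value that
satisfies
\begin{equation}
\label{eq:eps}
 \|\nabla f(x)\|\le\epsilon .
\end{equation}
Let $A$ be the matrix with rows $a_i^\T$. We measure work in \emph{passes}. A pass
consists of at most one product with $A^\T$ and one with $A$, which is the cost
of a gradient.

Worst-case theory for~\eqref{eq:eps} is well developed. Gradient descent needs
$\cO(\epsilon^{-2})$ iterations, which is optimal for functions with a Lipschitz
gradient~\cite{CDHS20}. Accelerated methods need $\cO(\epsilon^{-7/4})$ gradients
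when the Hessian is Lipschitz~\cite{LL23}, and $\cO(\epsilon^{-5/3})$ up to a
logarithm when the third derivative is Lipschitz~\cite{CDHS17}. Zhou~\cite{Z26}
proved that both exponents are optimal for deterministic first-order methods.
Classical nonlinear conjugate gradient (CG) methods can fail to improve on
gradient descent even on strongly convex functions~\cite{DFST23}.

Experiments on random instances of~\eqref{eq:pb} give a different picture. Carmon
et al.~\cite{CDHS17} found that a basic nonlinear CG code beat their accelerated
method on such instances. Motivated by this, Chan--Renous-Legoubin and
Royer~\cite{CR22} designed a restart condition that gives nonlinear CG a
complexity bound. Their bound on the non-restarted iterations ranges from
$\epsilon^{-2}$ to $\epsilon^{-1}$, but their overall guarantee remains
$\cO(\epsilon^{-2})$. They argue from observed restart frequencies that these
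regression problems are solved faster than the best worst-case rates. This leaves
the question of whether the problems are provably easier than the worst case, and
by how much.

Average-case rates are known for quadratics~\cite{DT21,PS20}. For nonconvex
losses, the landscape of~\eqref{eq:pb} is known to become simple when there are
enough samples per variable~\cite{MBM18,MS26}. The instances
of~\cite{CDHS17,CR22} have only two. Rugged random landscapes have been treated by
incremental algorithms, first for spin glasses~\cite{S21,M19,AMS21} and then for
perceptron models~\cite{AS22,MZ24}. The closest work to ours is that of Montanari
and Zhou~\cite{MZ24}, who describe by a stochastic control problem what
incremental message passing achieves on Gaussian data. Matching barriers for
stable algorithms were proved for spin glasses in~\cite{HS22}, and announced for
perceptron models by Huang, Sellke and Sun. This literature identifies the values
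that can be reached. To our knowledge, it gives neither the optimal number of
iterations nor an improved bound for~\eqref{eq:eps}.

We prove three results in the limit $n/m\to\delta\in(0,1)$. Let $f_\star$ be the
best limiting value that first-order methods can reach in a number of passes
independent of $n$.
\begin{itemize}
\item $T$ passes suffice to reach $f_\star+\cO(1/T)$ (Theorem~\ref{th:value}).
\item With a suitable warm start, the method of~\cite{CR22} reaches a point
satisfying both~\eqref{eq:eps} and $f(x)\le f_\star+\epsilon$ in
$\cO(1/\epsilon)$ passes, warm start included (Theorem~\ref{th:main}).
\item For the smoothed biweight loss, there is a data distribution on which every
first-order method needs $\Omega(1/\epsilon)$ passes to reach $f_\star+\epsilon$
(Theorem~\ref{th:lower}).
\end{itemize}
The upper bounds cover both losses, the aspect ratio and the noise distribution
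used in~\cite{CR22}. The main new ingredient is a compression argument. We
represent a long run by a Brownian path, obtain $\cO(T)$ increments of that path
from the data, and simulate the rest with private randomness.

Section~\ref{sec:frame} describes the model and the algorithm.
Section~\ref{sec:wcc} proves the upper bounds and discusses their scope.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc}
concludes.

\section{Nonlinear conjugate gradient framework}
\label{sec:frame}

We first specify the random problems and the class of methods used for
comparison. We then describe the algorithm.

\subsection{Random regression tasks and first-order methods}

The entries of $A\in\R^{m\times n}$ are independent $\cN(0,1)$ variables, and
\[
 \bb=Ax^\natural+\bnu ,\qquad \|x^\natural\|=\rho\ge0 .
\]
The vector $x^\natural$ is deterministic and unknown to the algorithm. The entries
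of $\bnu$ are independent of $A$ and are i.i.d.\ copies of
$\nu=\sigma\nu_1+\nu_2$. Here $\sigma>0$, $\nu_1\sim\cN(0,1)$, and $\nu_2$ is bounded
and independent of $\nu_1$.

We let $n\to\infty$ with $n/m\to\delta\in(0,1)$ and all other parameters fixed.
\emph{With high probability} (w.h.p.) means with probability tending to one. For
vectors of $\R^m$ we write $\langle\bu,\bu'\rangle_m=\bu^\T\bu'/m$, with norm
$\|\cdot\|_m$. The $L^2$ norm of a random variable is $\|\cdot\|_2$. Recall that
$\|A\|\le2\sqrt m$ w.h.p.

Methods may use a private vector $\bom$ with independent entries, uniform on
$[0,1]$. One uniform variable can encode countably many independent variables or
continuous paths, and we use this freely. A measurable function $F(\omega,t)$ is
\emph{admissible} if $F(\cdot,0)$ is bounded and $F$ is Lipschitz in $t$, uniformly
in $\omega$. Functions are applied to vectors of $\R^m$ row by row.

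A \emph{first-order method with $T$ passes} builds $y_1,\dots,y_T\in\R^n$. Each
$y_j$ is either a fresh $\cN(0,I_n/n)$ vector or
\[
 y_j=\tfrac1m A^\T G_j(\bom,\bb,Ay_1,\dots,Ay_{j-1};\theta).
\]
It returns $x=\sum_{j\le T}\theta_jy_j$. The parameter $\theta$ lies in a compact
subset $\Theta$ of a Euclidean space, and may depend on the data in any measurable
way. The functions $G_j(\cdot\,;\theta)$ are admissible, uniformly in $\theta$, and
\[
 |G_j(\omega,t;\theta)-G_j(\omega,t;\theta')|\le C(1+\|t\|)\|\theta-\theta'\|.
\]
Neither $T$, $\Theta$ nor the $G_j$ depend on $n$. Taking
$G_j=\phi'(\sum_i\theta_{ji}Ay_i-\bb)$ yields gradients. The class therefore
contains gradient descent, accelerated methods and nonlinear CG, started at zero
or at random, with any line search, provided their coefficients stay bounded.

\subsection{Nonlinear CG with a planned start}

The warm start is specified in a scalar model that does not involve $n$. Let
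$\omega$ be uniform on $[0,1]$ and let $\xi,W_1,W_2,\dots$ be $\cN(0,1)$. These
variables and $\nu$ are independent. Put $b=\rho\xi+\nu$. Given admissible functions
$F_1,\dots,F_T$, define recursively
\begin{equation}
\label{eq:plan}
\begin{aligned}
 U_j&=F_j(\omega,b,Z_1,\dots,Z_{j-1}),\\
 \kappa_j&=\delta^{-1/2}\,\E\Big[U_j\Big(\xi-\sum_{i<j}\kappa_iW_i\Big)\Big],
 \qquad Z_j=\kappa_j\xi+W_j .
\end{aligned}
\end{equation}
Step $j$ is a \emph{random step} if $F_j=0$, and a \emph{gradient step} otherwise.
We call $(F_j)$ a \emph{plan of length $T$} if the variables $U_j$ of the gradient
steps are orthonormal in $L^2$. We set $\beta_{ji}=\E[U_jW_i]$. The \emph{value} of
a coefficient vector $c\in\R^T$ is
\[
 \val(c)=\E\,\phi\big(c^\T Z+\sqrt\delta\,c^\T U-b\big).
\]
Let $f_T$ be the infimum of $\val(c)$ over all plans of length at most $T$ and all
$c$. Let $f_\star=\inf_Tf_T$.

We will often extend a plan, padding earlier coefficient vectors with zeros. Let
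$v$ be an admissible function of $(\omega,b,Z_1,\dots,Z_T)$. By Gram--Schmidt, after
appending at most one gradient step we can write
\begin{equation}
\label{eq:ext}
 v=c(v)^\T U ,
\end{equation}
with $c(v)$ supported on gradient steps. Then $c(v)^\T c(v')=\E[vv']$.

\begin{algorithm}[ht!]
\caption{Nonlinear conjugate gradient with a planned start}
\label{alg}
\begin{algorithmic}
\STATE \emph{Inputs:} a plan of length $T$, $c\in\R^T$, $\mu_1\in(0,1]$,
$\mu_2\ge1$, $\epsilon>0$.
\FOR{$j=1,\dots,T$}
 \STATE Set $\bu_j=F_j(\bom,\bb,\bz_1,\dots,\bz_{j-1})$.
 \STATE For a random step, draw $p_j\sim\cN(0,I_n/n)$. For a gradient step, set
 \[
  p_j=\delta^{-1/2}\Big(\tfrac1mA^\T\bu_j-\textstyle\sum_{i<j}\beta_{ji}p_i\Big).
 \]
 \STATE Set $\bz_j=Ap_j-\sqrt\delta\,\bu_j$.
\ENDFOR
\STATE Set $x_0=\sum_jc_jp_j$, $g_0=\nabla f(x_0)$, $d_0=-g_0$.
\FOR{$k=0,1,\dots$ until $\|g_k\|\le\epsilon$}
 \STATE Take the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with
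 $f(x_k+\alpha_kd_k)<f(x_k)+\frac12\alpha_kg_k^\T d_k$.
 \STATE Set $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}=\nabla f(x_{k+1})$.
 \STATE Set $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, with any formula for $\beta_{k+1}$.
 \STATE If $g_{k+1}^\T d_{k+1}\ge-\mu_1\|g_{k+1}\|^2$ or
 $\|d_{k+1}\|\ge\mu_2\|g_{k+1}\|$, reset $d_{k+1}=-g_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first loop of Algorithm~\ref{alg} is an approximate message-passing
iteration~\cite{BM11}. Its gradient steps combine a product with $A^\T$ and the
earlier directions. The second loop is the method of~\cite{CR22}, with both
exponents of its restart condition equal to one. An iteration of either loop costs
one pass, since the line search needs no further product once $Ad_k$ is known.

\section{Complexity analysis}
\label{sec:wcc}

Section~\ref{sec:limit} states our assumptions and relates plans to actual runs.
Section~\ref{sec:compress} shows how to shorten a plan. The complexity bounds
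follow in Section~\ref{sec:main}. Constants denoted by $C$ may change from line to
line, and may depend on $\phi$, $\delta$, $\rho$ and the law of $\nu$.

\subsection{Limit lemmas}
\label{sec:limit}

\begin{assumption}
\label{as:loss}
The derivative $\phi'$ is bounded and $L$-Lipschitz. Moreover $\phi(0)=0$, the limit
$\phi_\infty=\lim_{|t|\to\infty}\phi(t)$ exists in $(0,\infty]$, and
$0\le\phi\le\phi_\infty$.
\end{assumption}

Examples include Tukey's biweight, the smoothed biweight $t^2/(1+t^2)$ and the
Cauchy loss $\log(1+t^2)$.

The second assumption concerns the estimation of $x^\natural$ and does not involve
$\phi$. For $s\ge0$, put $v_s=\rho^2/(1+s)$ and $\varsigma_s=\sigma^2+v_s$. Let
$\pi_s$ be the density of the sum of $\nu$ and an independent $\cN(0,v_s)$ variable.
Define
\[
 \psi_s=-\rho\,(\log\pi_s)',\qquad J(s)=\int\psi_s^2\,\pi_s
 =-\rho^2\int(\log\pi_s)''\,\pi_s .
\]
Conditioning on that sum being $t$, we have
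\begin{equation}
\label{eq:score}
 \psi_s(t)=\rho\,\frac{t-\E[\nu_2\mid t]}{\varsigma_s},\qquad
 -(\log\pi_s)''(t)=\frac1{\varsigma_s}-\frac{\mathrm{Var}(\nu_2\mid t)}{\varsigma_s^2}.
\end{equation}
Since $\nu_2$ is bounded, $\psi_s$ is Lipschitz and $|\partial_s\psi_s(t)|\le C(1+|t|)$,
uniformly in $s$. Also $J\le\rho^2/\sigma^2$. The formula for the derivative of Fisher
information along the heat flow~\cite{V00} gives
\begin{equation}
\label{eq:Jprime}
 J'(s)=v_s^2\int\big((\log\pi_s)''\big)^2\pi_s .
\end{equation}
Let $s_0=0$ and $s_{k+1}=J(s_k)/\delta$. If $\rho>0$, this sequence increases strictly
to the smallest solution $s_*$ of $J(s)=\delta s$. If $\rho=0$, then $s_k=s_*=0$.

\begin{assumption}
\label{as:reg}
We have $J'(s_*)<\delta$.
\end{assumption}

Under this assumption, $s_k\to s_*$ geometrically.

\begin{lemma}
\label{le:reg}
Assumption~\ref{as:reg} holds for almost every $\delta$. It holds for every $\delta$
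if $\rho=0$, or if $\nu_2$ takes values in an interval of length $2\sigma$.
\end{lemma}

\begin{proof}
If $\rho=0$, then $J=0$. Otherwise $J(s)>\delta s$ on $[0,s_*)$, so $J'(s_*)\le\delta$.
Equality makes $\delta$ a critical value of $s\mapsto J(s)/s$, and these values form
a null set by Sard's theorem. In the last case of the statement,
\eqref{eq:score} gives $0\le-(\log\pi_s)''\le1/v_s$. Then~\eqref{eq:Jprime} yields
$J'(s_*)\le J(s_*)/(1+s_*)<\delta$.
\end{proof}

The next lemma is a version of state evolution~\cite{BM11}. We prove it by
Bolthausen's conditioning argument~\cite{B14}.

\begin{lemma}
\label{le:se}
Let Assumption~\ref{as:loss} hold, and fix a plan and a vector $c$. On an enlarged
probability space, there are vectors $\bU_j,\bZ_j\in\R^m$ such that the rows of
$(\bom,\bb,(\bU_j)_j,(\bZ_j)_j)$ are independent copies of $(\omega,b,U,Z)$ and, in
probability,
\[
 \|\bu_j-\bU_j\|_m\to0,\quad \|\bz_j-\bZ_j\|_m\to0,\quad f(x_0)\to\val(c),\quad
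 \|x_0\|^2\to\|c\|^2+(\kappa^\T c)^2 .
\]
\end{lemma}

\begin{proof}
Write $x^\natural=\rho e_0$ with $\|e_0\|=1$. The entries of $Ae_0$ serve as the copies
of $\xi$. We construct orthonormal vectors $e_0,e_1,\dots,e_T$ and independent
$\cN(0,I_m)$ vectors $\bW_j$, and we define $\bU_j,\bZ_j$ from them
by~\eqref{eq:plan}. The construction maintains
$A^\T\bU_i\in\mathrm{span}(e_0,\dots,e_i)$.

At step $j$, let $\Pi$ be the projector onto $\{e_0,\dots,e_{j-1}\}^\perp$, and let
$Q_i$ be the projector onto $\{\bU_1,\dots,\bU_i\}^\perp$. Condition on everything
generated so far, including $Ae_i$ and $A^\T\bU_i$ for $i<j$. The block
$Q_{j-1}A\Pi$ is then still a standard Gaussian matrix between the two subspaces.

For a gradient step, $\Pi A^\T\bU_j/m=\Pi A^\T Q_{j-1}\bU_j/m$. The norm of this
vector tends to $\sqrt\delta$, because $\|Q_{j-1}\bU_j\|_m\to1$ by the law of large
numbers. Let $e_j$ be its direction. For a random step, let $e_j$ be the direction of
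$\Pi p_j$, so that $p_j-e_j\to0$.

In both cases, $Q_jAe_j$ is conditionally standard Gaussian in the range of $Q_j$.
Complete it with at most $j$ independent Gaussian coordinates to get
$\bW_j\sim\cN(0,I_m)$, independent of the past. We have
$\langle\bU_i,Ae_j\rangle_m=0$ for $i<j$, and
$\langle\bU_j,Ae_j\rangle_m\to\sqrt\delta$ for a gradient step. Hence
\[
 \|Ae_j-\bW_j-\sqrt\delta\,\bU_j\|_m\to0 .
\]
For a gradient step, expanding in $e_0,\dots,e_j$ now gives
\[
 \tfrac1mA^\T\bU_j=\E[U_j\xi]\,e_0+\sum_{1\le i<j}\beta_{ji}e_i+\sqrt\delta\,e_j+o(1).
\]
The $F_j$ are Lipschitz and $\|A\|\le2\sqrt m$ w.h.p. By induction on $j$, we obtain in
turn $\|\bu_j-\bU_j\|_m\to0$, $p_j-e_j-\kappa_je_0\to0$ and $\|\bz_j-\bZ_j\|_m\to0$. The
last two claims follow, using $Ax_0=\sum_jc_j(\bz_j+\sqrt\delta\,\bu_j)$.
\end{proof}

Conversely, plans account for every first-order method.

\begin{lemma}
\label{le:barrier}
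Let Assumption~\ref{as:loss} hold. For every $\eta>0$, the output of a first-order
method with $T$ passes satisfies $f(x)\ge f_T-\eta$ w.h.p.
\end{lemma}

\begin{proof}
First fix $\theta$. We claim that there is a plan of length at most $j$ such that
$y_1,\dots,y_j$ are fixed linear combinations of its directions $p_i$, up to $o(1)$.
If $y_j$ is a Gaussian vector, append a random step. Otherwise, by induction, the
vector multiplied by $A^\T$ is asymptotically an admissible function $v$ of
$\bom$, $\bb$ and the $\bz_i$. Extend the plan as in~\eqref{eq:ext}. By
Lemma~\ref{le:se}, that vector equals $\sum_ic(v)_i\bu_i+o(1)$. Each $A^\T\bu_i/m$ is a
fixed combination of $p_1,\dots,p_i$, which proves the claim. Thus $f(x)$ converges
in probability to a number that is at least $f_T$.

W.h.p., the quantities $\|A\|/\sqrt m$, $\|\bb\|_m$ and the norms of the Gaussian
vectors are bounded by a constant. On this event $f(x)$ is Lipschitz in
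$\theta\in\Theta$, with a constant independent of $n$. A finite net of $\Theta$
completes the proof.
\end{proof}

Lemmas~\ref{le:se} and~\ref{le:barrier} show that $f_\star$ is the best limiting
value of first-order methods. It need not be the limit of the global minimum.

The last lemma of this section bounds what a plan can learn about $x^\natural$. It
restates in our notation the optimality of Bayes message
passing~\cite{CMW20,MW22}. For $s>0$, put
\[
 u_s(b,y)=(\delta s)^{-1/2}\,\psi_s\Big(b-\frac{\rho\sqrt s\,y}{1+s}\Big).
\]

\begin{lemma}
\label{le:signal}
\begin{enumerate}
\item[(i)] Let $\kappa\in\R^k$, $s=\|\kappa\|^2$, $Z=\kappa\xi+W$ and
$S=\xi-\kappa^\T W$. Then $S$ is independent of $(\omega,Z)$, and
$\E[S\mid\omega,b,Z]=\psi_s\big(b-\rho\kappa^\T Z/(1+s)\big)$. This variable has
squared norm $J(s)$.
\item[(ii)] Every plan of length $T$ satisfies $\|\kappa\|^2\le s_T$.
\item[(iii)] Let $\rho>0$ and $K\ge1$. There is a plan of $K$ gradient steps with
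$\|\kappa\|^2=s_K$, for which $c^0=\kappa/\sqrt{s_K}$ satisfies
\[
 \big\|(c^0)^\T U-u_{s_*}\big(b,(c^0)^\T Z\big)\big\|_2\le C\sqrt{s_*-s_K}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Gaussian variable $S$ has variance $1+s$ and is uncorrelated with $Z$.
Moreover $b-\rho\kappa^\T Z/(1+s)=\nu+\rho S/(1+s)$, which has density $\pi_s$.
Gaussian integration by parts shows that the conditional mean of $S$ given this
variable is $\psi_s$.

(ii) The variable $U_i$ is independent of $W_l$ for $l\ge i$. Therefore
\begin{equation}
\label{eq:kappa}
 \sqrt\delta\,\kappa_i=\E[U_iS_k]\quad\text{for } k\ge i-1,
 \qquad S_k:=\xi-\sum_{l\le k}\kappa_lW_l .
\end{equation}
Bessel's inequality and (i) give
$\delta\sum_{i\le j}\kappa_i^2\le J(\sum_{i<j}\kappa_i^2)$. Since $J$ is
nondecreasing, the claim follows by induction.

(iii) Put $M_{-1}=0$ and, recursively,
\[
 M_k=\E[S_k\mid\omega,b,Z_1,\dots,Z_k],\qquad
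 U_{k+1}=\frac{M_k-M_{k-1}}{\sqrt{\delta(s_{k+1}-s_k)}} .
\]
The sequence $(M_k)_{k\ge0}$ is a martingale, and its terms are admissible by (i).
By induction, $\|M_k\|_2^2=\delta s_{k+1}$, the $U_k$ are orthonormal, and
$\kappa_{k+1}=\sqrt{s_{k+1}-s_k}$. It follows that
$(c^0)^\T U=M_{K-1}/\sqrt{\delta s_K}$, while
$M_K/\sqrt{\delta s_K}=u_{s_K}(b,(c^0)^\T Z)$. We conclude from
$\|M_K-M_{K-1}\|_2^2\le\delta(s_*-s_K)$ and from the bound
$|\partial_su_s(b,y)|\le C(1+|b|+|y|)$ on $[s_1,s_*]$.
\end{proof}

\subsection{Compression lemmas}
\label{sec:compress}

We now describe plans in a way that forgets their length. Related control
formulations appear in~\cite{AMS21,MZ24}. Let $W_0\sim\cN(0,1)$ and a Brownian motion
$B$ be independent of each other and of $(\omega,\xi,\nu)$. Set
\[
 Y=\sqrt{s_*}\,\xi+W_0,\qquad U_*=u_{s_*}(b,Y),
\]
and let $\cF_t$ be generated by $\omega$, $b$, $Y$ and $(B_r)_{r\le t}$. Note that
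$\|U_*\|_2=1$. When $\rho=0$, we set $Y=U_*=0$ instead, and $a=0$ below.

A \emph{control} is a triple $(a,q,V)$, with $a\in\R$, $q\ge0$ and $V$ an
$\cF_q$-measurable variable, such that
\begin{equation}
\label{eq:control}
 \E[VU_*]=0,\qquad \E V^2\le q,\qquad
 e(t):=\big\|V-\E[V\mid\cF_t]\big\|_2^2\le q-t\quad(0\le t\le q).
\end{equation}
Its value is $\E\,\phi\big(a(Y+\sqrt\delta\,U_*)+B_q+\sqrt\delta\,V-b\big)$.

\begin{lemma}
\label{le:tocontrol}
For every plan of length $T$ and every $c$, there is a control of value $\val(c)$
with $a^2+q=\|c\|^2$. Moreover, there are times $0=t_0\le\dots\le t_T=q$ such that
\begin{equation}
\label{eq:lag}
 e(t)\le q-t_j\qquad\text{for }t\in[t_{j-1},t_j].
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\rho>0$. Add a coordinate with $c_{T+1}=0$,
$\kappa_{T+1}=(s_*-\sum_{i\le T}\kappa_i^2)^{1/2}$ and
$Z_{T+1}=\kappa_{T+1}\xi+W_{T+1}$. Lemma~\ref{le:signal}(ii) gives $\kappa_{T+1}>0$. Put
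$h_0=\kappa/\sqrt{s_*}\in\R^{T+1}$ and $Y=h_0^\T Z$. By~\eqref{eq:kappa} and
Lemma~\ref{le:signal}(i), we have $\E[U_iU_*]=(h_0)_i$ for $i\le T$. Hence
$U_*=h_0^\T U$ for some variable $U_{T+1}$ of norm one that is orthogonal to
$U_1,\dots,U_T$. In particular $\E[UU^\T]\preceq I$ and $\E[UU^\T]h_0=h_0$.

Apply Gram--Schmidt to $h_0$ followed by the first $T$ coordinate vectors. This gives
an orthonormal basis $h_0,\dots,h_T$. Choose the signs so that
$c=ah_0+\sum_{j\ge1}a_jh_j$ with $a_j\ge0$. For $j\ge1$, the variables
$\eta_j=h_j^\T Z=h_j^\T W$ are independent $\cN(0,1)$, and independent of
$(\omega,\xi,\nu,Y)$. The variable $h_j^\T U$ is a linear combination of
$U_*,U_1,\dots,U_j$. It is therefore a function of
$(\omega,b,Y,\eta_1,\dots,\eta_{j-1})$.

Set $t_j=\sum_{i=1}^ja_i^2$, $q=t_T$ and $V=\sum_{j\ge1}a_jh_j^\T U$. Realize
$a_j\eta_j$ as $B_{t_j}-B_{t_{j-1}}$, and store in $\omega$ those $\eta_j$ for which
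$a_j=0$. Then $h_j^\T U$ is $\cF_{t_{j-1}}$-measurable. For $t\ge t_{j-1}$ we obtain
\[
 e(t)\le\Big\|\sum_{i>j}a_ih_i^\T U\Big\|_2^2\le q-t_j .
\]
Also $\E[VU_*]=0$, $\E V^2\le q$, $c^\T Z=aY+B_q$ and $c^\T U=aU_*+V$. This proves the
lemma for $\rho>0$. If $\rho=0$, then $\kappa=0$, and the same argument applies with
signed coordinate vectors as $h_1,\dots,h_T$.
\end{proof}

The next lemma is the central step. Its constant does not depend on any regularity
of the control.

\begin{lemma}
\label{le:toplan}
Let Assumptions~\ref{as:loss} and~\ref{as:reg} hold, and let $R>0$. There is a constant
$C_R$ with the following property. For every control with $a^2+q\le R^2$ and every
integer $N\ge2$, there are a plan of length at most $2N+C_R\log N$ and a vector $c$
such that $\val(c)$ exceeds the value of the control by at most
\[
 \frac{Lq}{2N}+\frac{C_R}{N^2}.
\]
\end{lemma}

\begin{proof}
Implied constants may depend on $R$, but not otherwise on the control. We may assume
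that $N$ is large, since $c=0$ handles bounded $N$. If $\rho=0$, omit $Y$, $U_*$, $c^0$
and the first $K$ steps below. If $q=0$, then $V=0$, and Step~1 holds with $v_k=0$ and
any independent Gaussian variables $\zeta_k$.

\emph{Step 1: splitting $V$ into $N+1$ predictable pieces.} Put $\tau=q/N$ and
$\zeta_k=(B_{k\tau}-B_{(k-1)\tau})/\sqrt\tau$ for $1\le k\le N+1$. Let $\bar V$ be
$V/\sqrt q$ clipped to $[-N^7,N^7]$. The inequalities of Chebyshev and H\"older,
with $U_*\in L^4$, give
\[
 \E|\bar V-V/\sqrt q|\le N^{-7},\qquad \E[\bar VU_*]=\cO(N^{-7/2}).
\]
Write $\bar V=\sum_{l=0}^ND_l$, where $D_0=\E[\bar V\mid\cF_0]$ and $D_1,\dots,D_N$ are the
martingale differences along $(\cF_{l\tau})$. Clipping does not increase conditional
variances, so~\eqref{eq:control} yields
\[
 \sum_{l\ge k}\|D_l\|_2^2\le\frac{N+1-k}{N}\qquad(0\le k\le N).
\]
Place adjacent intervals of lengths $\|D_N\|_2^2,\dots,\|D_0\|_2^2$ on the real line,
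going left from $(N+1)/N$. The interval of $D_l$ lies to the right of $l/N$. Draw an
independent uniform point in it, and let $\ell_l=k$ if the point falls in
$((k-1)/N,k/N]$. Terms with $D_l=0$ are ignored. Then $l<\ell_l\le N+1$ almost surely.
Define
\[
 v_k=\sqrt N\sum_{l<k}D_l\,\mathbf 1_{\{\ell_l=k\}},\qquad k=1,\dots,N+1 .
\]
These variables are orthogonal. They satisfy $\|v_k\|_2\le1$, $|v_k|\le4N^9$ and
$\sum_kv_k=\sqrt N\,\bar V$. Put $w_k=(1-\|v_k\|_2^2)^{1/2}$.

The Brownian bridges between the times $k\tau$ are independent of the $\zeta_k$. Store
them in $\omega$, together with the labels $\ell_l$. Then $v_k$ is a function of
$(\omega,b,Y,\zeta_1,\dots,\zeta_{k-1})$. Replace it by a Lipschitz function with the same
bound, at $L^2$ distance at most $N^{-3}$. We now have
\begin{equation}
\label{eq:gram}
\begin{gathered}
 \E[v_kv_l]+w_k^2\mathbf 1_{k=l}=\mathbf 1_{k=l}+\cO(N^{-3}),\qquad
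 \E[v_kU_*]=\cO(N^{-3}),\\
 \E\Big|\sqrt\tau\sum_kv_k-V\Big|=\cO(N^{-2}).
\end{gathered}
\end{equation}

\emph{Step 2: a change of law.} By Assumption~\ref{as:reg}, we can choose
$K=\cO(\log N)$ with $2(s_*-s_K)\le N^{-42}$. Start from the plan of
Lemma~\ref{le:signal}(iii). In any extension of this plan, let $c^0,c^1,\dots,c^k$ be
orthonormal, and put
\[
 \tilde Y=(c^0)^\T Z,\qquad \tilde\zeta_l=(c^l)^\T Z .
\]
Given $(\omega,\xi,\nu)$, the vector $(\tilde Y,\tilde\zeta)$ has law $\cN(\xi\lambda,I)$,
where $\lambda_l=\kappa^\T c^l$. Here $\lambda_0=\sqrt{s_K}$, and $\|\lambda\|^2\le s_*$ by
Lemma~\ref{le:signal}(ii). The vector $(Y,\zeta)$ has the same description with
$\lambda^*=(\sqrt{s_*},0,\dots,0)$, and $\|\lambda-\lambda^*\|^2\le2(s_*-s_K)$. The squared
Hellinger distance between the two joint laws is thus
\[
 2-2\,\E\exp\big(-\xi^2\|\lambda-\lambda^*\|^2/8\big)\le N^{-42}.
\]
Let $F$ be a function of $(\omega,b,Y,\zeta)$, and let $\tilde F$ be the same function of
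$(\omega,b,\tilde Y,\tilde\zeta)$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:hell}
 |\E\tilde F-\E F|\le N^{-21}\big(\|F\|_2+\|\tilde F\|_2\big).
\end{equation}
This bound does not depend on how the plan was extended, so errors will not compound
in the next step.

\emph{Step 3: building the plan.} Suppose that $c^1,\dots,c^{k-1}$ have been built. The
variable $\tilde v_k$ is then defined and admissible. Extend the plan as
in~\eqref{eq:ext}, and append one random step. Let $\hat c^k$ be $c(\tilde v_k)$ with the
entry $w_k$ placed on that random step. Then $(\hat c^k)^\T U=\tilde v_k$ and
\[
 (\hat c^k)^\T\hat c^l=\E[\tilde v_k\tilde v_l]+w_k^2\mathbf 1_{k=l},\qquad
 (\hat c^k)^\T c^0=\E\big[\tilde v_k\,(c^0)^\T U\big].
\]
By~\eqref{eq:gram}, \eqref{eq:hell} and Lemma~\ref{le:signal}(iii), the Gram matrix of
$c^0,\hat c^1,\dots,\hat c^k$ differs from the identity by $\cO(N^{-3})$ in each entry,
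uniformly in $k$. Let $c^k$ be the last vector of its Gram--Schmidt basis. Then
$\|c^k-\hat c^k\|=\cO(N^{-5/2})$. After $N+1$ rounds, the plan has length at most
$K+2N+2$.

\emph{Step 4: the value.} Take $c=ac^0+\sqrt\tau\sum_{k=1}^{N+1}c^k$, and define
\[
 r=a(Y+\sqrt\delta\,U_*)+\sqrt\tau\sum_{k=1}^{N+1}(\zeta_k+\sqrt\delta\,v_k)-b .
\]
Step~3 and Lemma~\ref{le:signal}(iii) give
$\|c^\T Z+\sqrt\delta\,c^\T U-b-\tilde r\|_2=\cO(N^{-2})$. The loss is Lipschitz, and both
$\phi(r)$ and $\phi(\tilde r)$ have norm $\cO(N^{10})$. So~\eqref{eq:hell} yields
$\val(c)=\E\phi(r)+\cO(N^{-2})$.

Let $r_0$ be the argument of $\phi$ in the value of the control. By~\eqref{eq:gram},
$r=r_0+\sqrt\tau\,\zeta_{N+1}$ up to $\cO(N^{-2})$ in $L^1$. Since $\zeta_{N+1}$ is centered
and independent of $r_0$, we have
$\E\phi(r_0+\sqrt\tau\,\zeta_{N+1})\le\E\phi(r_0)+L\tau/2$. This completes the proof.
\end{proof}

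Together, the two lemmas show that $f_\star$ is the infimum of the values of all
controls. It remains to bound the radius $R$. This needs an argument, because $\phi$
may be bounded.

\begin{lemma}
\label{le:radius}
Let Assumption~\ref{as:loss} hold. There is $R<\infty$ such that $f_\star$ is the infimum
of $\val(c)$ over all plans and all $c$ with $\|c\|\le R$.
\end{lemma}

\begin{proof}
It suffices to show that
\begin{equation}
\label{eq:gap}
 f_\star<(1-\delta)\phi_\infty\le\lim_{R\to\infty}\ \inf_{\text{plans},\ \|c\|>R}\val(c).
\end{equation}
Fix $\delta'\in(\delta,1)$ and let $k=\lceil\delta'm\rceil$. The smallest singular value of a
$k\times n$ standard Gaussian matrix is at most $t$ with probability at most
$(\mathrm e\,t\sqrt k/(k-n+1))^{k-n+1}$~\cite[Proposition~A.3]{HMT11}. Take a union bound
over at most $2^m$ sets of rows. For some $\vartheta>0$, w.h.p.\ every set of $k$ rows of
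$A$ has smallest singular value at least $\vartheta\sqrt m$. If
$\vartheta\|x\|>t+\|\bb\|_m$, fewer than $k$ residuals can then lie in $[-t,t]$. Hence
$f(x)\ge(1-\delta')\inf_{|u|>t}\phi(u)$. Apply Lemma~\ref{le:se}, then let $t\to\infty$ and
$\delta'\downarrow\delta$. This gives the second inequality in~\eqref{eq:gap}.

The first inequality is clear if $\phi_\infty=\infty$. Otherwise, we interpolate a
fraction $\delta'<\delta$ of the samples. Write $Z(v)=c(v)^\T Z$, $\kappa(v)=c(v)^\T\kappa$
and $I=\mathbf 1_{\{\omega\le\delta'\}}$. Build a plan from
\[
 v_1=Ib/\sqrt\delta,\qquad v_{k+1}=-IZ(v_k)/\sqrt\delta .
\]
By~\eqref{eq:kappa} and the independence in Lemma~\ref{le:signal}(i), $\kappa(v_k)=0$ for
$k\ge2$. Moreover,
\[
 \E[v_{k+1}v_{l+1}]=\tfrac{\delta'}{\delta}\big(\E[v_kv_l]+\kappa(v_k)\kappa(v_l)\big),\qquad
 \E[v_1v_{l+1}]=-\tfrac{\delta'}{\delta}\rho\,\kappa(v_l).
\]
Thus $\|v_k\|_2^2\le C(\delta'/\delta)^k$, and $\E[v_kv_l]=0$ when $|k-l|\ge2$. The sum
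$v=\sum_{k\le K}v_k$ therefore satisfies $\|v\|_2^2\le C/(\delta-\delta')$.

On $\{I=1\}$, the residual $Z(v)+\sqrt\delta\,v-b$ equals $Z(v_K)$, which tends to zero in
$L^2$ as $K\to\infty$. On $\{I=0\}$, it equals $Z(v)-b$. This variable is independent of
$I$. It is the sum of $-\nu_2$ and an independent centered Gaussian variable with
variance between $\sigma^2$ and $C/(\delta-\delta')$. With probability at least
$\sqrt{\delta-\delta'}/C$, it lies in a fixed neighborhood of zero on which
$\phi\le\phi_\infty/2$. Hence
\[
 f_\star\le(1-\delta')\big(\phi_\infty-\sqrt{\delta-\delta'}/C\big),
\]
with $C$ independent of $\delta'$. The right-hand side is less than $(1-\delta)\phi_\infty$
when $\delta'$ is close to $\delta$.
\end{proof}

\subsection{Main results}
\label{sec:main}

\begin{theorem}
\label{th:value}
Let Assumptions~\ref{as:loss} and~\ref{as:reg} hold. There is a constant $C_0$ such that
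\[
 f_T\le f_\star+\frac{C_0}{T}\qquad\text{for all }T\ge1 .
\]
Moreover, $\limsup_{T\to\infty}T(f_T-f_\star)\le LR^2$, where $R$ is given by
Lemma~\ref{le:radius}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:radius} and~\ref{le:tocontrol}, controls with $a^2+q\le R^2$ have values
arbitrarily close to $f_\star$. Lemma~\ref{le:toplan} then gives
$f_T\le f_\star+LR^2/(2N)+C_R/N^2$ whenever $2N+C_R\log N\le T$. For large $T$ we can take
$N=T/2-\cO(\log T)$. The remaining values of $T$ are absorbed in $C_0$.
\end{proof}

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{as:loss} and~\ref{as:reg} hold, and fix $\mu_1$ and $\mu_2$. There is a
constant $C_1$ with the following property. For every $\epsilon\in(0,1)$, there are a plan
and a vector $c$, independent of $n$ and of the data, such that w.h.p.\
Algorithm~\ref{alg} stops after at most $C_1/\epsilon$ passes at a point $x$ with
\[
 \|\nabla f(x)\|\le\epsilon\qquad\text{and}\qquad f(x)\le f_\star+\epsilon .
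\]
The number of function evaluations is also $\cO(1/\epsilon)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:value}, there is a plan of length $T\le\lceil4C_0/\epsilon\rceil$ with
$\val(c)\le f_\star+\epsilon/2$ for some $c$. By Lemma~\ref{le:se}, w.h.p.\ we have
$f(x_0)\le f_\star+\epsilon$ and $\|A\|\le2\sqrt m$. We work on this event. The gradient of
$f$ is then $4L$-Lipschitz and bounded by $2\sup|\phi'|$.

Every direction satisfies $g_k^\T d_k\le-\mu_1\|g_k\|^2$ and $\|d_k\|\le\mu_2\|g_k\|$. As
in~\cite[Lemma~3.1]{CR22}, a rejected stepsize is at least $\mu_1/(4L\mu_2^2)$. Each line
search therefore uses $\cO(1)$ evaluations, and
\[
 f(x_k)-f(x_{k+1})\ge c_{\rm dec}\|g_k\|^2,\qquad
 c_{\rm dec}:=\frac{\mu_1}{2}\min\Big\{1,\frac{\mu_1}{8L\mu_2^2}\Big\}.
\]
Let $K=\lceil3/(c_{\rm dec}\epsilon)\rceil$, and consider the event that $\|g_k\|>\epsilon$
for all $k<K$. On this event $f(x_K)\le f_\star-2\epsilon$.

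On the same event, $\|d_k\|\ge\mu_1\epsilon$ for $k<K$. Every parameter $\beta_{k+1}$ that is
not discarded by a restart thus satisfies
\[
 |\beta_{k+1}|\le\frac{2(1+\mu_2)\sup|\phi'|}{\mu_1\epsilon}.
\]
Since also $\alpha_k\le1$, the point $x_K$ is the output of a first-order method with $T+K$
passes, whose parameter set is compact and independent of $n$. By
Lemma~\ref{le:barrier}, the event has probability tending to zero. So w.h.p.\ the
algorithm stops within $T+K$ passes, at a point with $f(x)\le f(x_0)$.
\end{proof}

\subsection{Interpretation of the complexity bounds}

The usual analysis divides an initial gap of order one by a decrease of order
$\epsilon^2$ per iteration. We keep the decrease and reduce the gap. After $T$ planned
steps, no first-order method can gain more than $\cO(1/T)$, even if the global minimum is
much lower. The total cost is then $T+\cO(1/(T\epsilon^2))$, which is $\cO(1/\epsilon)$ for
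$T\approx1/\epsilon$.

The result does not contradict the lower bounds of~\cite{CDHS20,Z26}, which concern
worst-case functions given by a black box. The guarantee on $f(x)$ matters for bounded
losses, since their gradient is also small at typical points far from the data.

The instances of~\cite{CR22} have $\delta=1/2$, $\sigma=3$ and $\nu_2\in\{0,1\}$. By
Lemma~\ref{le:reg}, they satisfy Assumption~\ref{as:reg} for every $\rho$. Their signal has
squared norm about $120$, which we hold fixed as $n$ grows. Theorem~\ref{th:main} thus
applies with both of their losses. It attains the order $\epsilon^{-1}$, which
appears in~\cite[Table~1]{CR22} only as a bound on non-restarted iterations.

The result has three limitations. First, it is asymptotic: $\epsilon$ is fixed as
$n\to\infty$, and we give no rate in $n$. Second, the plan depends on $\phi$, $\delta$,
$\rho$, $\epsilon$ and the law of $\nu$. It is built from a nearly optimal control, and we do
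not bound the cost of finding this control, although the task does not involve $n$ or the
data. Third, the improvement comes from the warm start. Gradient descent could replace
the second loop, and we claim nothing about nonlinear CG started from zero.

\section{Sharpness on a nonconvex regression task}
\label{sec:lower}

For convex problems, acceleration improves the rate $1/T$ to $1/T^2$. We now show that
Theorem~\ref{th:value} admits no such improvement.

\begin{theorem}
\label{th:lower}
Let $\phi(t)=t^2/(1+t^2)$, $\rho=0$ and $\sigma=1$, and let $\nu_2=\pm\Lambda$ with equal
probabilities. If $\Lambda$ is large enough, and $\delta$ is small enough given $\Lambda$,
then there is $c_0>0$ such that
\[
 f_T\ge f_\star+\frac{c_0}{T}\qquad\text{for all }T\ge1 .
\]
Hence any first-order method that reaches $f(x)\le f_\star+\epsilon$ with probability not
tending to zero uses at least $c_0/\epsilon$ passes.
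\end{theorem}

By~\eqref{eq:lag}, a short plan leaves slack in the constraints~\eqref{eq:control}. We show
that this slack has a positive price. The Lagrange multiplier comes from a Parisi-type
equation, following the duality method of~\cite{AMS21,MZ24}. We write $P_t$ for convolution
with $\cN(0,t)$. Primes denote derivatives in the space variable.

\subsection{Locating the good controls}

\begin{lemma}
\label{le:locate}
If $\Lambda$ is large enough, there are $2\le q_1<q_2$ and $\Delta>0$ with the following
properties. For all $q\in[q_1,q_2]$,
\begin{equation}
\label{eq:unstable}
 (q-1)\,\E\big[(P_1\phi)''(B_{q-1}-b)^2\big]>\E\big[(P_1\phi)'(B_{q-1}-b)^2\big].
\end{equation}
For all small $\delta$, every control with $q\notin[q_1,q_2]$ has value at least
$f_\star+\Delta$.
\end{lemma}

\begin{proof}
Let $\mathsf n(u)$ be the density of $\cN(0,u)$ at the point $1$, with $\mathsf n(0)=0$. If
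$|F(t)|\le C/(1+t^2)$, then as $\Lambda\to\infty$,
\begin{equation}
\label{eq:scale}
 \Lambda\,\E F(B_{u\Lambda^2}-b)\to\mathsf n(u)\int F\qquad\text{uniformly in }u\ge0 .
\end{equation}
Indeed, the region $|t|>\Lambda/2$ contributes $\cO(1/\Lambda)$. On its complement, $\Lambda$
times the density of $B_{u\Lambda^2}-b$ is bounded, and for each $t$ it tends to
$\mathsf n(u)$ uniformly in $u$.

Choose $0<u_1<1<u_2$ such that $\mathsf n\le\mathsf n(1)/2$ outside $[u_1,u_2]$, and put
$q_i=u_i\Lambda^2$. By~\eqref{eq:scale}, the ratio of the two expectations
in~\eqref{eq:unstable} tends to a positive constant, uniformly on $[q_1,q_2]$. Since
$q_1\to\infty$, this proves~\eqref{eq:unstable}. Let $g(q)=\E\phi(B_q-b)$. For large
$\Lambda$, taking $F=1-\phi$ gives $\Delta>0$ such that $g(q)\ge g(\Lambda^2)+2\Delta$ outside
$[q_1,q_2]$. Also $f_\star\le g(\Lambda^2)$, by a single random step.

Now fix $\Lambda$ and let $\delta\to0$. We check that every control has value at least
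$g(q)-o(1)$, uniformly. If $q\le\delta^{-1/2}$, this follows from
$\|\sqrt\delta\,V\|_2\le\delta^{1/4}$. If $q>\delta^{-1/2}$, note that $(B_q-b)/\sqrt q$ has
density at most one and that $\|\sqrt\delta\,V/\sqrt q\|_2\le\sqrt\delta$. With probability
$1-o(1)$, the residual then exceeds $\delta^{1/8}\sqrt q\ge\delta^{-1/8}$ in absolute value.
The value is thus $1-o(1)$, while $g(q)\le1$.
\end{proof}

\subsection{A dual certificate}

Fix $q\in[q_1,q_2]$. Given $\chi_q>0$ and a bounded function $\gamma\ge0$ on $[0,q]$, put
$\chi(t)=\chi_q+\int_t^q\gamma$. Define $\Phi$ and $X$ by
\begin{equation}
\label{eq:pde}
\begin{gathered}
 \partial_t\Phi+\tfrac12\Phi''=\tfrac12\gamma\,(\Phi')^2,\qquad
 \Phi(q,x)=\min_y\Big\{\phi(y)+\frac{(y-x)^2}{2\chi_q}\Big\},\\
 dX_t=-\gamma(t)\Phi'(t,X_t)\,dt+dB_t,\qquad X_0=-b .
\end{gathered}
\end{equation}
Write $A_k(t)=\E[\Phi^{(k)}(t,X_t)^2]$ and $E_3(t)=\E[\Phi''(t,X_t)^3]$. Differentiating the
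equation and applying It\^o's formula gives
\begin{equation}
\label{eq:ito}
 d\Phi'(t,X_t)=\Phi''(t,X_t)\,dB_t,\qquad \frac{dA_2}{dt}=A_3+2\gamma E_3 .
\end{equation}

\begin{lemma}
\label{le:dual}
For all small $\delta$ and all $q\in[q_1,q_2]$, one can choose $\chi_q$, $\gamma$ and
$\bar t\in[0,q-1]$ such that
\[
 \gamma=0\ \text{ on }[0,\bar t),\qquad \chi^2A_2=\delta\ \text{ on }[\bar t,q],\qquad
 A_1(\bar t)=\bar t\,A_2(\bar t).
\]
On $[\bar t,q]$, the functions $\chi$ and $\gamma$ are continuous and lie between
$\sqrt\delta/C$ and $C\sqrt\delta$. The first six space derivatives of $\Phi$ are bounded by
$C$. Here $C$ is independent of $\delta$ and $q$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closed convex set of triples $(\chi_q,\bar t,\tilde\gamma)$ with
\[
 \delta\le\chi_q\le\delta^{1/4},\qquad 0\le\bar t\le q-1,\qquad
 \tilde\gamma\in C[0,q],\quad 0\le\tilde\gamma\le\delta^{1/4}.
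\]
To such a triple we associate $\gamma=\tilde\gamma\,\mathbf 1_{[\bar t,q]}$.

We first solve~\eqref{eq:pde}. Let $C^k$ denote the functions whose derivatives up to order
$k$ are bounded and uniformly continuous. The minimizer defining $\Phi(q,x)$ solves
$y+\chi_q\phi'(y)=x$. So $\Phi(q,\cdot)\in C^6$ depends continuously on small $\chi_q$, and
tends to $\phi$ as $\chi_q\to0$. The equation reads
\[
 \Phi(t)=P_{q-t}\Phi(q)-\tfrac12\int_t^q\gamma(s)\,P_{s-t}\big(\Phi'(s)^2\big)\,ds ,
\]
and $\|P_sF\|_{C^6}\le C(1+s^{-1/2})\|F\|_{C^5}$. By H\"older's inequality, the right-hand side
is a contraction on a fixed ball of $C([0,q];C^6)$ when $\|\gamma\|_{L^3}$ is small. The
solution depends continuously on $\chi_q$ and on $\gamma\in L^3$, hence on the triple. So does
$X$, by Gronwall's lemma.

As $\delta\to0$, we have $\Phi(t)\to P_{q-t}\phi$ in $C^6$ and $X_t\to B_t-b$, uniformly over
$t$, $q$ and $\mathcal K$. The limits of $A_2$ and $A_3$ are continuous in $(t,q)$. They are
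positive, because $b$ has a positive density and $P_{q-t}\phi$ is bounded and nonconstant.
For small $\delta$, both $A_2$ and $A_3$ therefore lie between fixed positive constants.
By~\eqref{eq:unstable}, we also have $(q-1)A_2(q-1)>A_1(q-1)$.

Put $\hat\chi=\sqrt{\delta/A_2}$, and map the triple to
\[
 \Big(\hat\chi(q),\quad
 \mathrm{proj}_{[0,q-1]}\big(\bar t+A_1(\bar t)-\bar tA_2(\bar t)\big),\quad
 \frac{\hat\chi A_3}{2(A_2-\hat\chi E_3)}\Big).
\]
The first and third components lie between $\sqrt\delta/C$ and $C\sqrt\delta$. This is thus a
continuous map of $\mathcal K$ into itself. By It\^o's formula, $A_2$, $A_3$ and $E_3$ are
uniformly Lipschitz in $t$, so the image is relatively compact. Schauder's theorem provides a
fixed point.

At the fixed point, \eqref{eq:ito} gives $d\hat\chi/dt=-\gamma$ on $[\bar t,q]$. Hence
$\chi=\hat\chi$ on this interval. The quantity $A_1(\bar t)-\bar tA_2(\bar t)$ is nonnegative
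if $\bar t=0$ and negative if $\bar t=q-1$. It must therefore vanish at the fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $q\in[q_1,q_2]$ and take the objects of Lemma~\ref{le:dual}. For small $\delta$ we have
$\chi|\Phi''|\le\frac12$. Define
\[
 \Psi(t,y)=\max_x\Big\{\Phi(t,x)-\frac{(x-y)^2}{2\chi(t)}\Big\}.
\]
Then $\Psi(q,\cdot)=\phi$. The maximizer is the unique $x$ with $y=x-\chi\Phi'(t,x)$. Evaluating
the derivatives of $\Phi$ at this point, we have $\Psi'=\Phi'$,
$\Psi''=\Phi''/(1-\chi\Phi'')$ and $\partial_t\Psi=-\Phi''/2$. Consequently, for all real $H$
and $M$,
\begin{equation}
\label{eq:hjb}
\begin{gathered}
 \partial_t\Psi+\frac{(1+H)^2}2\Psi''+\frac{H^2}{2\chi}
 =\frac{(H+\chi\Phi'')^2}{2\chi(1-\chi\Phi'')}\ge0,\\
 \Psi(0,M-b)+\frac{M^2}{2\chi(0)}\ge\Phi(0,-b).
\end{gathered}
\end{equation}

Consider any control with this value of $q$. By martingale representation,
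$M_t:=\sqrt\delta\,\E[V\mid\cF_t]=M_0+\int_0^tH_s\,dB_s$. Apply It\^o's formula to
$\Psi(t,B_t+M_t-b)$. By~\eqref{eq:hjb}, the value of the control is at least
\[
 \E\Phi(0,-b)-\frac{\E M_0^2}{2\chi(0)}-\int_0^q\frac{\E H_t^2}{2\chi(t)}\,dt .
\]
We have $1/\chi(t)=1/\chi(0)+\int_0^t\gamma/\chi^2$ and $\delta e(t)=\int_t^q\E H_s^2\,ds$. The
last display therefore equals
\begin{equation}
\label{eq:dual}
 D_q+\frac{\delta\,(q-\E V^2)}{2\chi(0)}
 +\frac\delta2\int_0^q\frac{\gamma(t)}{\chi(t)^2}\,\big(q-t-e(t)\big)\,dt ,
\end{equation}
where $D_q$ does not depend on $V$.

We claim that $D_q\ge f_\star$. Choose $M_0=-\chi(0)\Phi'(0,-b)$, $H_t=-\chi(t)\Phi''(t,X_t)$
and $V=M_q/\sqrt\delta$. By~\eqref{eq:ito},
\[
 B_t+M_t-b=X_t-\chi(t)\Phi'(t,X_t),
\]
so both inequalities in~\eqref{eq:hjb} are equalities. Next, $\E H_t^2=\chi^2A_2$ equals
$\delta$ on $[\bar t,q]$. It is at most $\delta$ on $[0,\bar t]$, where $\chi$ is constant and
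$A_2$ is nondecreasing. Thus $e(t)\le q-t$, with equality on $[\bar t,q]$. Finally
$\E M_{\bar t}^2=\chi(\bar t)^2A_1(\bar t)=\delta\bar t$, so $\E V^2=q$. We have built a
control of value $D_q$, and Lemma~\ref{le:toplan} proves the claim.

Now take a plan of length at most $T$ and a vector $c$, and consider the control given by
Lemma~\ref{le:tocontrol}. If $q\notin[q_1,q_2]$, Lemma~\ref{le:locate} gives
$\val(c)\ge f_\star+\Delta$. Otherwise, the times $t_j$ cut $[q-1,q]$ into at most $T$
intervals, with lengths $l_j$ summing to one. By~\eqref{eq:lag},
\[
 \int_{q-1}^q\big(q-t-e(t)\big)\,dt\ge\sum_j\frac{l_j^2}{2}\ge\frac1{2T}.
\]
On $[q-1,q]$ we have $\gamma/\chi^2\ge1/(C\sqrt\delta)$. So~\eqref{eq:dual} yields
$\val(c)\ge f_\star+\sqrt\delta/(CT)$, with $C$ independent of $q$. This proves the bound on
$f_T$. The last statement follows from Lemma~\ref{le:barrier}.
\end{proof}

\section{Conclusion}
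\label{sec:conc}

We have shown that nonconvex regression with Gaussian data admits a much better complexity
bound than worst-case smooth optimization. In the proportional limit, $\cO(1/\epsilon)$ passes
suffice to find an $\epsilon$-stationary point whose value is within $\epsilon$ of the best
value available to first-order methods. For this joint goal, the order $1/\epsilon$ cannot be
improved in general.

Our lower bound concerns the objective value, and stationarity alone may be cheaper. It also
remains to determine whether a classical nonlinear CG method attains the same order from a
cold start, without knowing the data distribution. Lemmas~\ref{le:se} and~\ref{le:barrier}
provide a scalar model in which this question can be studied.

\begin{thebibliography}{99}

\bibitem{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs,
with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

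\bibitem{B14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for
the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.

\bibitem{CDHS17} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven
guilty'': dimension-free acceleration of gradient descent on non-convex functions. In
\emph{ICML}, 2017.

\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding
stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{CMW20} M.~Celentano, A.~Montanari, and Y.~Wu. The estimation error of general first
order methods. In \emph{COLT}, 2020.

\bibitem{CR22} R.~Chan--Renous-Legoubin and C.~W. Royer. A nonlinear conjugate gradient method
with complexity guarantees and its application to nonconvex regression. arXiv:2201.08568, 2022.

\bibitem{DFST23} S.~Das~Gupta, R.~M. Freund, X.~A. Sun, and A.~Taylor. Nonlinear conjugate
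gradient methods: worst-case convergence rates via computer-assisted analyses.
arXiv:2301.01530, 2023.

\bibitem{DT21} P.~Deift and T.~Trogdon. The conjugate gradient algorithm on well-conditioned
Wishart matrices is almost deterministic. \emph{Quart. Appl. Math.}, 79, 2021.

\bibitem{AMS21} A.~El~Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin
glasses. \emph{Ann. Probab.}, 49, 2021.

\bibitem{AS22} A.~El~Alaoui and M.~Sellke. Algorithmic pure states for the negative spherical
perceptron. \emph{J. Stat. Phys.}, 189, 2022.

\bibitem{HMT11} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness:
probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Rev.}, 53, 2011.

\bibitem{HS22} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin
glasses. In \emph{FOCS}, 2022.

\bibitem{LL23} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: no more
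polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J. Mach. Learn. Res.}, 24,
2023.

\bibitem{MBM18} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex
losses. \emph{Ann. Statist.}, 46, 2018.

\bibitem{M19} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. In
\emph{FOCS}, 2019.

\bibitem{MS26} A.~Montanari and B.~Saeed. Topological trivialization in non-convex empirical
risk minimization. arXiv:2602.14969, 2026.

\bibitem{MW22} A.~Montanari and Y.~Wu. Statistically optimal first order algorithms: a proof
via orthogonalization. arXiv:2201.05101, 2022.

\bibitem{MZ24} A.~Montanari and K.~Zhou. Which exceptional low-dimensional projections of a
Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

\bibitem{PS20} F.~Pedregosa and D.~Scieur. Acceleration through spectral density estimation. In
\emph{ICML}, 2020.

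\bibitem{S21} E.~Subag. Following the ground states of full-RSB spherical spin glasses.
\emph{Comm. Pure Appl. Math.}, 74, 2021.

\bibitem{V00} C.~Villani. A short proof of the ``concavity of entropy power''.
\emph{IEEE Trans. Inform. Theory}, 46, 2000.

\bibitem{Z26} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex
optimization. arXiv:2606.05438, 2026.

\end{thebibliography}

\end{document}
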